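\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\s}{\boldsymbol{\sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\te}{\theta^{\rm e}}
\newcommand{\tv}{\theta^{\rm v}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Tightness of Partial Sum-Of-Squares Relaxations\\ via a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum a posteriori (MAP) inference in a binary pairwise graphical model is a
quadratic optimization problem over the hypercube. Erdogdu, Deshpande and
Montanari showed that their degree-4 partial Sum-Of-Squares relaxation finds the
exact optimal value if there are no vertex potentials, the graph has no $K_5$
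minor, and each chordless cycle lies in a region. Their proof rests on the
Barahona--Mahjoub description of the cut polytope. We give a short proof that
does not assume this description, and uses no graph decomposition, planarity,
matching theory or theory of ideal matrices. After deleting one edge, a union
bound shows that any two active cycle constraints through that edge can be met
with equality by a single configuration. If they cannot all be met together,
Dilworth's theorem leads to the five branch sets of a $K_5$ minor.
\end{abstract}

\section{Introduction}

A binary pairwise graphical model on a finite graph $G=(V,E)$ gives each
configuration $x\in\{+1,-1\}^V$ a probability proportional to $e^{U(x)}$, where
\begin{align}
U(x)=\sum_{ij\in E}\te_{ij}x_ix_j+\sum_{i\in V}\tv_ix_i .
\end{align}
MAP inference asks for a maximizer of $U$. The problem is NP-hard, so one often
solves a convex relaxation instead, and would like to know when nothing is lost.

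Erdogdu, Deshpande and Montanari \cite{EDM} introduced the relaxation PSOS(4),
which imposes the degree-4 Sum-Of-Squares constraints only inside prescribed
regions of $G$. They proved that, for $\tv=0$ and suitable regions, it is tight
on graphs with no $K_5$ minor. Their argument checks that PSOS(4) implies the
cycle inequalities. It then invokes the theorem of Barahona and Mahjoub
\cite{BM}, which extends work of Seymour \cite{Sey}, that these inequalities and
the box constraints describe the cut polytope of such a graph. Nearly all of the
difficulty lies in this second step.

We know of three earlier routes to that step. The \emph{structural route}
\cite{Sey,Bar} uses Wagner's decomposition \cite{Wag} into planar graphs and
copies of one exceptional graph, and handles the planar pieces by matching
theory \cite{EJ}. The \emph{polyhedral route} goes through Guenin's
characterization of weakly bipartite graphs \cite{Gue}, whose short proof by
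Schrijver \cite{Sch} rests on Lehman's theorem on minimally nonideal matrices
\cite{Leh}. The \emph{packing route} of Geelen and Guenin \cite{GG}, extended in
\cite{AG}, avoids Lehman's theorem. It proves an integer packing theorem for
Eulerian graphs, by extracting three paths from an extremal counterexample and
then disentangling them. The last two routes give stronger results, about signed
minors, than inference on $K_5$-minor-free graphs requires.

This paper proves the tightness theorem directly. It has two parts.

\head{Rounding by induction on one edge.}
We show that edge lengths obeying the odd cycle inequalities can be rounded to a
random configuration without loss, cf.\ Section~\ref{sec:round}. A union bound
does the work of Lehman's theorem, or of the Eulerian packing argument, and one
application of Dilworth's theorem supplies disjoint paths. The closing steps are
adapted from \cite{Sch,GG}.

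\head{Tightness.}
The theorem of \cite{EDM}, restated in Section~\ref{sec:tight}, follows in full
from the rounding result and one sum-of-squares identity. The complete proofs
are in Appendices~\ref{app:one} and~\ref{app:two}.

\section{Partial Sum-Of-Squares Relaxations}

Let $G$ be a simple graph and let $\tv=0$. The inference problem is
\begin{align}\tag{INT}
\text{maximize}\quad \sum_{ij\in E}\te_{ij}x_ix_j
\qquad\text{subject to}\quad x\in\{+1,-1\}^V .
\end{align}
A \emph{covering} is a family $\cR$ of subsets of $V$, called regions, such that
every vertex and every edge lies in a region. The variables of PSOS(4) are unit
vectors in $\mathbb{R}^r$: a vector $\s_\emptyset$, a vector $\s_i$ for each
vertex, and a vector $\s_{ij}=\s_{ji}$ for each pair of vertices contained in a
region. The program is
\begin{align}\tag{PSOS(4)}
\text{maximize}\quad \sum_{ij\in E}\te_{ij}\ip{\s_i}{\s_j}
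\qquad\text{subject to}\quad \ip{\s_S}{\s_T}=\ip{\s_{S'}}{\s_{T'}},
\end{align}
with one constraint whenever $S,T,S',T'$ are subsets of a common region, each of
size at most two, and $S\triangle T=S'\triangle T'$. Write
$M_{ij}=\ip{\s_i}{\s_j}$. For distinct $i,j,k$ in a region, the constraints give
\begin{align}\label{eq:con}
\ip{\s_{ij}}{\s_\emptyset}=M_{ij},\qquad \ip{\s_{ij}}{\s_{jk}}=M_{ik}.
\end{align}
The semidefinite program corresponds to large $r$, but everything below holds
for every $r\ge1$.

\subsection{Tightness guarantees}\label{sec:tight}

A covering is \emph{circular} if the vertex set of each chordless cycle of $G$
is contained in some region. The relaxation is \emph{tight} if its optimal value
equals that of INT. As usual, ``not contractible to $K_5$'' is read component by
component and means that $G$ has no $K_5$ minor: there are no five disjoint,
connected, pairwise adjacent sets of vertices.

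\begin{theorem}[\cite{EDM}]\label{thm:main}
Let $G$ be not contractible to $K_5$, let $\cR$ be a circular covering of $G$,
and let $\tv=0$. Then {\rm PSOS(4)} is tight for every $\te\in\mathbb{R}^E$.
\end{theorem}

Since $\te$ is arbitrary, it follows by separation that $(M_{ij})_{ij\in E}$
lies in the cut polytope $\operatorname{conv}\{(x_ix_j)_{ij\in E}\}$ for every
feasible $\s$. Our proof uses $\s$ only to obtain the box and cycle
inequalities, so it also reproves the direction of the Barahona--Mahjoub theorem
on which \cite{EDM} relies.

\section{Rounding via Odd Cycles}\label{sec:round}

Here and in Appendix~\ref{app:two}, graphs may have loops and parallel edges,
and hence cycles with one or two edges. Each edge $f$ carries a sign
$s_f\in\{+1,-1\}$. A configuration $x$ \emph{frustrates} the edge $f=ij$ if
$s_fx_ix_j=-1$, and $F(x)$ denotes the set of frustrated edges. The sign of a
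path or cycle is the product of the signs of its edges, and a cycle is
\emph{odd} if its sign is $-1$. Multiplying $s_fx_ix_j$ around a cycle shows that
\begin{align}\label{eq:par}
|F(x)\cap C|\ \text{ is odd for every odd cycle $C$ and every configuration $x$.}
\end{align}
Call $\ell\in\mathbb{R}^E$ \emph{feasible} if $\ell\ge0$ and
$\ell(C):=\sum_{f\in C}\ell_f\ge1$ for every odd cycle $C$. The next statement
is a known form of the theorem of Seymour, Barahona and Mahjoub; our
contribution is its proof.

\begin{theorem}\label{thm:round}
If $G$ is a signed graph with no $K_5$ minor and $\ell$ is feasible, then there
is a random configuration $x$ with $\Prob(f\in F(x))\le\ell_f$ for every edge $f$.
\end{theorem}

The proof quotes two textbook facts. The first is that every point of a
polyhedron contained in the nonnegative orthant dominates a convex combination
of its vertices, and that each vertex is the unique solution of its active
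constraints. The second is Dilworth's theorem \cite{Dil}: a finite partially
ordered set whose largest antichain has $k$ elements is a union of $k$ chains.

Several ingredients come from earlier work. The plan of finding three paths
between the ends of an edge, attaching a configuration to each, and linking the
paths through the sets where the configurations disagree (Step~4) comes from
\cite{Sch,GG}. Acyclic unions of paths (Step~2) are used in \cite{GG,AG}. Step~5
is an unsigned and easier version of the lemma that produces the minor in
\cite{Sch}, and is an instance of the known criterion for a rooted triangle
minor \cite{WL}. To our knowledge, Steps~1 and~3 are new.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:one}

A configuration $x$ gives a feasible point of PSOS(4) with the same value,
namely $\s_i=x_i\s_\emptyset$ and $\s_{ij}=x_ix_j\s_\emptyset$. Conversely, fix a
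feasible $\s$. We must find a configuration whose value is at least that of $\s$.

We first derive the cycle inequalities by the standard triangulation argument
(cf.\ \cite{BM,EDM}). Let $C$ be a cyclic sequence of at least three distinct
vertices that is a cycle of $G$ or lies in a region. We claim that, for any
signs $s_{ij}$ on its consecutive pairs with product $-1$,
\begin{align}\label{eq:cyc}
\sum_{ij\in C}\frac{1-s_{ij}M_{ij}}{2}\ \ge\ 1 .
\end{align}
If $C=(i,j,k)$, then $C$ lies in a region, because a triangle is chordless. For
signs with $\alpha\beta\gamma=-1$, Eq.~\eqref{eq:con} gives
\[
1-\alpha M_{ij}-\beta M_{jk}-\gamma M_{ki}
=\tfrac14\,\|\s_\emptyset-\alpha\s_{ij}-\beta\s_{jk}-\gamma\s_{ki}\|^2\ \ge\ 0,
\]
which is \eqref{eq:cyc}. If $C$ is longer and lies in a region, split it along
any diagonal. If it lies in no region, it has a chord in $G$; split it along
that chord. The two arcs of $C$ have opposite signs, so we can make both halves
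odd by giving the new pair opposite signs in the two halves. Add their
inequalities, which hold by induction on length. The two terms of the new pair
sum to $1$, and \eqref{eq:cyc} follows.

Now choose signs with $\te_{ij}=s_{ij}|\te_{ij}|$ and put
$\ell_{ij}=(1-s_{ij}M_{ij})/2\ge0$ for $ij\in E$. By \eqref{eq:cyc}, $\ell$ is
feasible. Theorem~\ref{thm:round} gives a random $x$ with
$\Exp[s_{ij}x_ix_j]\ge1-2\ell_{ij}=s_{ij}M_{ij}$ on every edge. Multiplying by
$|\te_{ij}|$ and summing,
\[
\Exp\sum_{ij\in E}\te_{ij}x_ix_j\ \ge\ \sum_{ij\in E}\te_{ij}M_{ij},
\]
so some outcome $x$ is as required. \qed

\section{Proof of Theorem~\ref{thm:round}}\label{app:two}

We use induction on $|E|$, the case $E=\emptyset$ being trivial. The vectors
$\ell$ satisfying the conclusion form a convex set that is closed under
increasing coordinates. We may therefore assume that $\ell$ is a vertex of the
polyhedron of feasible vectors. We may also \emph{switch} at any vertex $w$,
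that is, negate $x_w$ and the signs of the non-loop edges at $w$. This changes
neither the odd cycles nor the frustrated edges.

If $G$ has a loop $f$, delete it and apply induction: a positive loop is never
frustrated, and a negative one has $\ell_f\ge1$. If a non-loop edge $f$ has
$\ell_f=0$, switch so that $s_f=+1$ and contract $f$. Each odd cycle of $G/f$
comes from an odd cycle of $G$ with the same $\ell$-length, so induction
applies, and we give both ends of $f$ the value of the contracted vertex.

So let $G$ be loopless and $\ell>0$. Call an odd cycle $C$ \emph{critical} if
$\ell(C)=1$. These equations determine $\ell$ uniquely; in particular every edge
lies on a critical cycle. Say that $x$ \emph{fits} $C$ if $|F(x)\cap C|=1$.
\emph{It suffices to find one configuration that fits every critical cycle},
since $\ell$ is then the indicator vector of its frustrated edges.

Fix an edge $e=uv$. A \emph{critical path} is a $u$--$v$ path $P$ in $G-e$ such
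that $P+e$ is a critical cycle. A configuration is \emph{good} if it fits all
critical cycles that avoid $e$.

\head{Step 1: Any two paths.}
\emph{For any critical paths $P$ and $Q$, some good configuration frustrates no
edge of $P\cup Q$.}

Let $x$ be the random configuration given by induction for $G-e$, and put
$p=\Prob(e\in F(x))$. For a critical cycle $C$, the parity
condition~\eqref{eq:par} gives
\[
\Prob(x\text{ does not fit }C)\ \le\ \frac{\Exp|F(x)\cap C|-1}{2}\ \le\
\begin{cases}0&\text{if }e\notin C,\\ (p-\ell_e)/2&\text{if }e\in C.\end{cases}
\]
Thus $x$ is good almost surely. With probability at least
$p-2\cdot(p-\ell_e)/2=\ell_e>0$, it frustrates $e$ and fits both $P+e$ and
$Q+e$. Such an outcome frustrates no edge of $P\cup Q$.

\head{Step 2: Orienting the paths.}
Let $D$ be the union of all critical paths. If two of them pass through a vertex
$w$, their $u$--$w$ segments have the same sign, namely $x_ux_w$ for the
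configuration of Step~1. Switch at each $w$ for which this sign is $-1$. Now all
edges of $D$ are positive, and hence $e$ is negative. Every $u$--$v$ path in $D$
therefore forms an odd cycle with $e$, so the critical paths are exactly the
$\ell$-shortest $u$--$v$ paths of $D$. Across each edge $f$ of $D$, the distance
from $u$ in $D$ changes by $\ell_f>0$. Orient $f$ in the direction of increase.
Then $D$ is acyclic, and its directed $u$--$v$ paths are exactly the critical
paths.

From now on we identify paths with their vertex sets. Call $S\subseteq V(D)$
\emph{alignable} if some good configuration equals $+1$ on $S$. By Step~1, after
negating the configuration if necessary, the union of any two critical paths is
alignable. A good configuration equal to $+1$ on $V(D)$ fits every critical
cycle, which would finish the proof. So suppose that $V(D)$ is not alignable. We
will find a $K_5$ minor.

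\head{Step 3: Three disjoint segments.}
Among the unions of critical paths that are not alignable, choose an
inclusion-minimal one, $S$. Order $S$ by reachability in $D[S]$. Its least and
greatest elements are $u$ and $v$, so every chain extends to a critical path
inside $S$. By Dilworth's theorem there are critical paths with
$S=P_1\cup\dots\cup P_k$ and an antichain $\{a_1,\dots,a_k\}$ in $S$. Each path
contains at most one $a_i$, so we may number them so that $a_i$ lies on $P_i$
and on no other $P_j$. Since $S$ is not alignable, $k\ge3$.

For $i=1,2,3$, let $I_i$ be the maximal subpath of $P_i$ that contains $a_i$ and
meets none of the other $k-1$ paths. Let $A_i\ni u$ and $B_i\ni v$ be the parts
of $P_i$ strictly before and strictly after $I_i$, and put
\[
A=A_1\cup A_2\cup A_3,\qquad B=B_1\cup B_2\cup B_3 .
\]
A vertex $w\in A_i\cap B_j$ would satisfy $a_j<w<a_i$, which is impossible.
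Hence $A,B,I_1,I_2,I_3$ are disjoint connected sets. The edge $e$ joins $A$ to
$B$, and each $I_i$ is adjacent to both.

By maximality of $I_i$, the last vertex of $A_i$ lies on some $P_j$ with
$j\ne i$. Following $A_i$ and then the rest of $P_j$ gives a critical path in
$S\setminus I_i$ that contains $A_i$. Symmetrically, there is one that contains
$B_i$. Thus $S\setminus I_i$ is a union of critical paths. By minimality of $S$,
there is a good configuration $x^i$ equal to $+1$ on $S\setminus I_i$.

\head{Step 4: Linking the segments.}
For $1\le i<j\le3$, let $\Delta_{ij}=\{w\in V: x^i_w\ne x^j_w\}$.
\emph{There is a path $L_{ij}$ from $I_i$ to $I_j$ in $G[\Delta_{ij}]$.}

Suppose not, and let $K$ be the union of the components of $G[\Delta_{ij}]$ that
meet $I_i$, so that $K\cap I_j=\emptyset$. Let $y$ equal $x^j$ on $K$ and $x^i$
elsewhere. Then $y$ agrees with $x^j$ on $I_i$, with $x^i$ on $I_j$, and with
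both on the rest of $S$. Hence $y=+1$ on $S$.

A neighbor of $K$ outside $K$ is not in $\Delta_{ij}$. So $y$ agrees with $x^j$
at both ends of each edge that meets $K$, and with $x^i$ at both ends of every
other edge. It follows that $F(y)\subseteq F(x^i)\cup F(x^j)$. On a critical
cycle avoiding $e$, therefore, $y$ frustrates at most two edges, and by
\eqref{eq:par} exactly one. Thus $y$ is good and $S$ is alignable, a
contradiction.

\head{Step 5: The minor.}
Since $\Delta_{ij}\cap S\subseteq I_i\cup I_j$, the path $L_{ij}$ avoids $A$,
$B$ and the third segment. No vertex lies on all of $L_{12},L_{13},L_{23}$,
because three signs cannot be pairwise different. Contract each $I_i$ to the
vertex $a_i$, and shorten the image of $L_{ij}$ to an $a_i$--$a_j$ path. Both
properties are preserved.

Starting from $a_3\notin L_{12}$, follow $L_{13}$ and $L_{23}$ until they first
meet $L_{12}$, at $w_1$ and $w_2$ respectively. Then $w_1\ne w_2$. Delete an
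edge of $L_{12}$ between $w_1$ and $w_2$, which leaves two subpaths $T_1\ni a_1$
and $T_2\ni a_2$. Let $T_3\ni a_3$ be the union of the two initial segments just
followed, without $w_1$ and $w_2$. The sets $T_1,T_2,T_3$ are disjoint, connected
and pairwise adjacent. Each $T_i$ avoids $A\cup B$ and is adjacent to both $A$
and $B$ through $a_i$. Hence $A,B,T_1,T_2,T_3$ form a $K_5$ minor. This
contradiction completes the proof. \qed

\end{document}
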